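\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}

\title{Markov control of the fractional diffusion coefficient under additive Brownian noise and the threshold $H=2/3$ in dimension one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study systems driven by a fractional Brownian motion with Hurst parameter $H>1/2$ and by nondegenerate additive noise from its underlying Brownian motion. The control enters the fractional coefficient, and the value over adapted controls can be $-\infty$. For a scalar state and $H>2/3$, we prove that the law of the closed-loop system extends weak-$*$ continuously to bounded measurable coefficients, provided that the fractional coefficient has a fixed $\frac12$-H\"older bound in time. For control-affine dynamics, a compact convex control set and a running cost convex in the control, this gives an optimal Markov control among the feedbacks with any given H\"older bound in time, and in particular among stationary feedbacks. The threshold $2/3$ is sharp, and it comes from the dependence between the two noises. If they are independent, the same results hold for every $H>1/2$. For unrestricted time dependence, or in higher dimensions, the threshold is $3/4$.
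\end{abstract}

\section{Introduction}
We consider the problem of minimizing
\begin{equation}\label{cost}
J(u)=\E\left[\int_0^Tf(t,X_t,u_t)dt+g(X_T)\right]
\end{equation}
over Markov controls $u_t=u(t,X_t)$ with values in a compact set $U$, subject to
\begin{equation}\label{state}
\left\{\begin{array}{l}
dX_t=b(t,X_t,u_t)dt+\sigma(t,X_t,u_t)\circ dW^H_t+\gamma\,dW_t,\quad t\in[0,T],\\
X_0=x_0\in\R^d.
\end{array}\right.
\end{equation}
The noise $W^H$ is an $m$-dimensional fractional Brownian motion with $H>1/2$, the process $W$ is its underlying Brownian motion, and $\circ\,dW^H$ denotes Young integration. The matrix $\gamma$ is constant and has rank $d$. The essential feature is that $\sigma$ depends on the control.

Han, Hu and Li \cite{HHL} developed dynamic programming for systems driven by the pair $(W^H,W)$ when $\sigma$ is free of the control. They left the control-dependent case open. They also gave an example with value $-\infty$, and suggested that further conditions or a smaller class of controls would be needed. The maximum principle of Han, Hu and Song \cite{HHS} meets a related obstruction. The cause is that the increments of $W^H$ can be predicted on every time scale, which also produces arbitrage in fractional markets \cite{Rog,MSV,Dol}. Pathwise control degenerates in a similar way \cite{DFG}. There, Mazliak and Nourdin \cite{MN} restrict the regularity of the control path, and Allan and Cohen \cite{AC} penalize its variation.

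Markov controls are a natural smaller class. Hu and Zhou \cite{HZ} treated them for scalar linear systems with linear feedback laws. To optimize over nonlinear laws, one needs estimates that involve no spatial regularity of the feedback, because a minimizing sequence may oscillate. For nondegenerate diffusions with controlled drift, this is achieved through continuity in the weak-$*$ topology of feedbacks; see Borkar \cite{Bor}. The standard theory of mixed equations \cite{GN,She} requires a differentiable $\sigma$, and the pathwise theory of \cite{HTV} requires bounded variation. For constant coefficients and independent noises, Cheridito \cite{Che} showed that the mixture is equivalent to Brownian motion when $H>3/4$, and that it is not a semimartingale when $1/2<H\le3/4$; see also \cite{CCK}. With independent noises one can also condition on $W^H$ and regard the fractional term as a distributional drift, in the spirit of \cite{FIR,DD}. This is not possible when $W$ and $W^H$ generate the same filtration.

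We prove that Markov controls give a well-posed problem, and we determine the range of $H$ for which they do. Consider uniformly bounded closed-loop coefficients in one of the following situations:
\begin{itemize}
\item $d=1$, $H>2/3$, and $\sigma$ has a fixed $\frac12$-H\"older bound in time;
\item $d=1$, $H>1/2$, $\sigma$ has such a bound, and $\sigma\gamma^\top=0$;
\item $d\ge1$ and $H>3/4$, with no regularity in time.
\end{itemize}
The condition $\sigma\gamma^\top=0$ says that the fractional noise acting on the state is independent of $\gamma W$. Theorem \ref{main} shows that, in each situation, the law of $(X,W)$ has a unique weak-$*$ continuous extension from smooth coefficients to measurable ones. This extension is what we mean by the closed-loop system of a measurable feedback. Theorem \ref{opt} then gives an optimal Markov control when $U$ is convex, $b$ and $\sigma$ are affine in $u$, and $f$ is convex in $u$.

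As an application, take the example of \cite{HHL}, add Brownian noise and bound the control:
\begin{equation}\label{example}
dX_t=u_t\circ dW^H_t+dW_t,\quad X_0=0,\quad |u_t|\le1,\qquad
J(u)=\E\left[\int_0^Tu_t^2dt-X_T\right].
\end{equation}
Over feedbacks with memory, the value is $-\infty$ for every $H\in(1/2,1)$. Over feedbacks $u(t,x)$, it is attained for $H>3/4$ and is $-\infty$ for $H<3/4$. Over stationary feedbacks $u(x)$, it is attained for $H>2/3$ and is $-\infty$ for $H<2/3$. If the additive noise is replaced by an independent Brownian motion, an optimal stationary feedback exists for every $H>1/2$.

The thresholds have the following explanation. A feedback oscillating on the length scale $\ell$ can turn the noise into a drift, as a Brownian ratchet does. At order $n$ in $\sigma$, this drift has size $\ell^{n(2H-1)-1}$. The first order vanishes for Markov controls. The second vanishes for stationary controls in dimension one. The third is created by the causal dependence of $W^H$ on $W$. For independent noises, a time reversal cancels all orders. Symmetries that forbid a ratchet current are familiar in the physics of periodic media \cite{Rei}. We use such a symmetry locally, for arbitrary bounded coefficients, inside a convergent series for the transition law. The estimates are organized by nested clusters of times, following Hepp \cite{Hep}; see also \cite{Hai}.

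Section 2 collects facts about the noise. Section 3 constructs the closed-loop system, and Section 4 proves the existence of optimal controls. Section 5 shows that the thresholds are sharp and treats \eqref{example}.

\section{Preliminaries}
Let $W$ be an $m$-dimensional standard Brownian motion with natural filtration $\{\F_t\}$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. Fix $H\in(1/2,1)$ and put $\alpha=H-1/2$. As in \cite{Hu,HHL},
\[
W^H_t=\int_0^t\left(\int_u^tk(r,u)dr\right)dW_u,\qquad
k(t,u)=c_H\Big(\frac tu\Big)^{\alpha}(t-u)^{\alpha-1}\mathbf 1_{\{0<u<t\}},
\]
where $c_H>0$ is chosen so that
\[
\int k(t,u)k(t',u)du=\phi(t-t'):=H(2H-1)|t-t'|^{2H-2}.
\]
Let $K$ be the integral operator on $[0,T]$ with kernel $k$. If $1-H<\beta<1/2$, then $\phi\in L^{1/(2\beta)}(-T,T)$. Young's convolution inequality and duality give
\begin{equation}\label{young}
\|K^*\psi\|_{L^2}\le C\|\psi\|_{L^{1/(1-\beta)}},\qquad
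\|K\psi\|_{L^{1/\beta}}\le C\|\psi\|_{L^2}.
\end{equation}

For $\eta>0$ we regularize the noise by
\[
\xi^\eta_t=\eta^{-1}(W^H_t-W^H_{t-\eta})\mathbf 1_{\{t\ge\eta\}}=\int_0^tk^\eta(t,u)dW_u,
\]
and we put $k^0=k$. Treating $t-u\ge2\eta$ and $t-u<2\eta$ separately gives $0\le k^\eta\le Ck$. Moreover, $k^\eta\to k$ pointwise as $\eta\to0$. Each component of $\xi^\eta$ has covariance
\begin{equation}\label{cov}
\phi^\eta(t-t')\mathbf 1_{\{t,t'\ge\eta\}}\in[0,C\phi(t-t')],
\end{equation}
with $\phi^\eta$ even. For $s<t$, the prediction $\theta_t=\int_0^sk^\eta(t,u)dW_u$ satisfies
\begin{equation}\label{pred}
\|\theta_t\|_2\le C(t-s)^{H-1},
\end{equation}
as one sees by splitting the variance integral at $u=t/2$. The constants in \eqref{cov} and \eqref{pred} do not depend on $\eta$, $s$ or $T$.

We call a pair of bounded Borel functions $b(t,x)$, $\sigma(t,x)$ \emph{smooth} if their $x$-derivatives of every order are bounded, and $\sigma$ and its $x$-derivatives are Lipschitz in $t$, uniformly in $x$. For a smooth pair, the equation
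\begin{equation}\label{closed}
dX_t=b(t,X_t)dt+\sigma(t,X_t)\circ dW^H_t+\gamma\,dW_t,\qquad X_0=x_0,
\end{equation}
has a unique solution.  The primitives of $\xi^\eta$ converge to $W^H$ in every H\"older norm of order less than $H$. Hence this solution is the limit in probability, uniformly on $[0,T]$, of the solutions of
\begin{equation}\label{reg}
dX_t=\big(b(t,X_t)+\sigma(t,X_t)\xi^\eta_t\big)dt+\gamma\,dW_t,\qquad X_0=x_0.
\end{equation}
Both statements follow from \cite[Theorem 4.1 and Proposition 5.3]{She}.

Let $P_\tau=e^{\tau\Delta/2}$, with kernel $G_\tau$. The $L^2$ norms of the Hermite polynomials show that every derivative $\partial^\mu$ of order $\mu$ satisfies
\begin{equation}\label{heat}
\|\partial^\mu G_\tau\|_{L^1}\le\sqrt{\mu!}\,\tau^{-\mu/2}.
\end{equation}

We need three facts about Wick products of centered jointly Gaussian variables $\zeta_i$ \cite{Jan}. First, $\prod\zeta_i$ is the sum, over all partial pairings, of the product of the covariances of the pairs times the Wick product of the remaining variables. Second, ${:}\prod\zeta_i{:}=\E'\prod(\zeta_i+\ii\zeta_i')$, where $\E'$ averages over an independent copy $\zeta'$. Third, if $\zeta_i=\int h_i\cdot dW$ and $\Phi$ is a smooth functional, then $\E[{:}\prod\zeta_i{:}\,\Phi]$ is the expectation of the iterated Malliavin derivative of $\Phi$ in the directions $h_i$.

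\section{Closed-loop systems with measurable coefficients}
After a linear change of the state, we may assume that $\gamma\gamma^\top=I$. Fix $L>0$. Let $\mathcal C$ be the set of Borel pairs $(b,\sigma)$ on $[0,T]\times\R^d$ with $|b|,|\sigma|\le L$, under one of the following assumptions, fixed throughout the section.
\begin{enumerate}
\item[(H3.1)] $d=1$, $H>2/3$, and
\begin{equation}\label{holder}
\|\sigma(t,\cdot)-\sigma(s,\cdot)\|_{L^\infty}\le L|t-s|^{1/2},\qquad s,t\in[0,T].
\end{equation}
\item[(H3.2)] $d=1$, $H>1/2$, condition \eqref{holder} holds, and $\sigma\gamma^\top=0$.
\item[(H3.3)] $d\ge1$ and $H>3/4$.
\end{enumerate}
We give $\mathcal C$ the weak-$*$ topology of $L^\infty([0,T]\times\R^d)$. It is then compact and metrizable, and mollification shows that the smooth pairs are dense.

Choose $\beta>1-H$ and an integer $n_0\ge2$ such that
\begin{equation}\label{beta}
\beta_*:=\frac{n_0}{n_0-1}\,\beta<\frac12 .
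\end{equation}
We take $n_0=3$ under (H3.1), $n_0$ large under (H3.2), and $n_0=2$ under (H3.3). This is the only use of the lower bounds on $H$. The number $\beta$ can be taken arbitrarily close to $1-H$. Put
\[
\delta=\tfrac12-\beta,\qquad \kappa_0=\tfrac12\big(\tfrac12-\beta_*\big),\qquad
\|F\|_{(\kappa)}=\sup_{0<\tau\le1}\tau^{1/2-\kappa}\|\nabla P_\tau F\|_{L^\infty}.
\]
We use only $\kappa=1/2$ and $\kappa=-\kappa_0$. A \emph{test function} $F$ is a smooth function on $\R^d$ whose derivatives of positive order are bounded. Constants $C$ may depend on $H,\beta,n_0,d,m,T,L$. They do not depend on $\eta$, on the pair $(b,\sigma)$, or on the order $n$ below.

Fix a smooth pair in $\mathcal C$, a number $\eta>0$, and times $s<t$ with $h:=t-s\le1$. Set
\[
B_r=\gamma(W_r-W_s),\qquad
\mathcal L_r=\big(b(r,y+B_r)+\sigma(r,y+B_r)\xi^\eta_r\big)\cdot\nabla_y .
\]
Define $Q_0F=P_hF$ and, for $n\ge1$,
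\[
Q_nF(x)=Q_n^{s,t}F(x)=\int_{s<t_1<\dots<t_n<t}
\E^{\F_s}\big[\mathcal L_{t_1}\cdots\mathcal L_{t_n}F(\cdot+B_t)\big](x)\,d\mathbf t .
\]
Our aim is to bound $Q_n$ geometrically in $n$, using no derivative of the coefficients.

We call $1,\dots,n$ the \emph{vertices}. With $t_0=s$ and $t_{n+1}=t$, the \emph{gaps} are $\Delta_j=[t_j,t_{j+1}]$, $0\le j\le n$, and their lengths are $\tau_j$. A \emph{diagram} consists of the following data:
\begin{itemize}
\item a partition of the vertices into sets $\mathsf B$, $\mathsf M$, $\mathsf W$ and a family of pairs;
\item for each $i\in\mathsf W$, a gap index $j(i)<i$, which we call an \emph{insertion};
\item coordinate labels, for which there are at most $C^n$ choices.
\end{itemize}
Let $\mu_j$ be the number of insertions in the gap $j$. Note that $\mu_n=0$.

\begin{lemma}\label{diag}
We have $Q_nF(x)=\sum_{\rm diagrams}\int w\,V(x)\,d\mathbf t$, where, with the labels suppressed,
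\begin{align*}
w&={:}\prod_{i\in\mathsf M}\theta_{t_i}{:}\;
\prod_{i\in\mathsf W}\int_{\Delta_{j(i)}}k^\eta(t_i,u)du
\prod_{{\rm pairs}\ \{i,i'\}}\phi^\eta(t_i-t_{i'})\mathbf 1_{\{t_i,t_{i'}\ge\eta\}},\\
V&=\partial^{\mu_0}P_{\tau_0}\,a_1\,\partial^{1+\mu_1}P_{\tau_1}\,a_2\cdots
\partial^{1+\mu_{n-1}}P_{\tau_{n-1}}\,a_n\,\partial P_{\tau_n}F .
\end{align*}
Each operator acts on everything to its right. The function $a_i$ is an entry of $b(t_i,\cdot)$ if $i\in\mathsf B$, of $\sigma(t_i,\cdot)\gamma^\top$ if $i\in\mathsf W$, and of $\sigma(t_i,\cdot)$ otherwise.
\end{lemma}

\begin{proof}
Let $\mathsf B$ be the set of vertices at which $b$ is selected from $\mathcal L_{t_i}$. Expand the product of the remaining $\xi^\eta_{t_i}$ into pairs and a Wick product. In the latter, write $\xi^\eta_{t_i}=\theta_{t_i}+\int_s^{t_i}k^\eta(t_i,u)dW_u$. Let $\mathsf M$ and $\mathsf W$ be the sets on which the first and the second summand are selected. The Wick product factorizes, because these two families are independent.

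The factors coming from $b$, $\sigma$ and $F$ depend only on the increments of $B$ over the gaps. The derivative in $\mathcal L_{t_i}$ is a derivative in the increment over $\Delta_i$. For $i\in\mathsf W$, Gaussian integration by parts gives a derivative in the increment over $\Delta_j$ for each $j<i$, with factor $\int_{\Delta_j}k^\eta(t_i,u)du$. Summing over the noise component at such a vertex produces $\sigma\gamma^\top$. Integration over the independent increments of $B$ gives $V$.
\end{proof}

Under (H3.2) we discard the diagrams with $\mathsf W\ne\emptyset$, since they vanish.

We next describe the cancellation. Ignoring a null set, assume that the $\tau_j$ are distinct. A set of consecutive vertices $D=\{i,\dots,i'\}$ with $i<i'$ is a \emph{cluster} if
\[
\tau_D:=\max_{i\le j<i'}\tau_j<\tau_D^+:=\min(\tau_{i-1},\tau_{i'}).
\]
Its \emph{inner gaps} are those with $i\le j<i'$. We put $\rho_D=(\tau_D/\tau_D^+)^{1/2}<1$. Two clusters are nested or disjoint, and
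\begin{equation}\label{nest}
\tau_D^+\le\tau_{D'}\qquad\text{whenever }D\subsetneq D'.
\end{equation}
A cluster is \emph{closed} if it has fewer than $n_0$ vertices and is a union of pairs of the diagram. Let $\mathcal R$ be the family of closed clusters with no insertion in an inner gap. Under (H3.1), a closed cluster is a pair of neighbors. Under (H3.2), every closed cluster belongs to $\mathcal R$. Under (H3.3), there are no closed clusters.

To \emph{reverse} $D\in\mathcal R$ means to reverse the order of its vertices and inner gaps, carrying the pairs and labels along. This preserves the time span of $D$, the distances within $D$, and all other times. By \eqref{cov}, it preserves $w$. It maps clusters to clusters and preserves their values $\tau_{D'}$ and $\tau_{D'}^+$, because both gaps adjacent to $D$ are longer than all its inner gaps. If clusters are regarded as sets of labeled vertices, the reversals are commuting involutions.

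Let $\overline V$ be the average of $V$ over the $2^{|\mathcal R|}$ configurations, not necessarily distinct, obtained by reversing a subfamily of $\mathcal R$. Reversals only permute the gap lengths, so they preserve Lebesgue measure. The integrals in Lemma \ref{diag} converge absolutely for smooth data. Therefore
\begin{equation}\label{sym}
Q_nF(x)=\sum_{\rm diagrams}\int w\,\overline V(x)\,d\mathbf t .
\end{equation}

\begin{lemma}\label{gain}
For $l\in\{0,1\}$,
\begin{equation}\label{gainb}
\sup_x|\nabla^l\overline V|\le C^n\|F\|_{(\kappa)}\,\tau_0^{-l/2}\tau_n^{\kappa}
\prod_{j=1}^n\tau_j^{-1/2}\prod_{j=0}^n\sqrt{\mu_j!}\,\tau_j^{-\mu_j/2}
\prod_{D\in\mathcal R}\rho_D .
\end{equation}
\end{lemma}

\begin{proof}
Write $\partial P_{\tau_n}F=P_{\tau_n/2}a_{n+1}$, where $|a_{n+1}|\le C\tau_n^{\kappa-1/2}\|F\|_{(\kappa)}$. With $y_0=x$,
\[
\partial^lV(x)=\int\prod_{e=0}^nq_e(y_{e+1}-y_e)\prod_{i=1}^{n+1}a_i(y_i)\,dy_1\cdots dy_{n+1},
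\]
where each $q_e$ is, up to sign, a derivative of a heat kernel. By \eqref{heat}, this gives \eqref{gainb} without the last product. It remains to treat $\mathcal R\ne\emptyset$, in which case $d=1$.

\emph{Step 1: the signs.} Describe a subfamily of $\mathcal R$ by signs $\epsilon_D$, where $\epsilon_D=-1$ means that $D$ is reversed. Let the variable $y_i$ move with its vertex, and the kernel $q_e$ with its gap.

The \emph{children} of $D\in\mathcal R$ are the maximal members of $\mathcal R$ strictly contained in $D$, together with the remaining single vertices of $D$. Define the children of $\{0,\dots,n+1\}$ in the same way. Every gap $e$ lies between two consecutive children $A,A'$ of one parent, listed in their original order. After the reversals, it joins a vertex $v_e\in A$ to a vertex $v_e'\in A'$.

If $e$ is an inner gap of a member of $\mathcal R$, then $q_e=-G_{\tau_e}'$ is odd. So the factor belonging to $e$ is $q_e(y_{v_e'}-y_{v_e})$, multiplied by the signs of those $D\in\mathcal R$ of which $e$ is an inner gap. A closed cluster has an odd number of inner gaps. Hence the integrand of $\partial^l\overline V$ is
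\begin{equation}\label{walsh}
2^{-|\mathcal R|}\sum_\epsilon\ \prod_{D\in\mathcal R}\epsilon_D\ \prod_eq_e(y_{v_e'}-y_{v_e})\prod_ia_i(y_i).
\end{equation}
Here $v_e$, $v_e'$ and the time at which $a_i$ is evaluated depend on $\epsilon$.

\emph{Step 2: telescoping.} The vertex $v_e$ is found by descending from $A$. At a cluster $D$ on the way, one passes to its first or last child, which we denote by $D^-$. Whether $D$ is visited, and which child is then chosen, depends only on the signs $\epsilon_{D'}$ with $D\subseteq D'\subseteq A$. Let $\bar y_D$ be the mean of the $y_i$ with $i\in D$. For any function $\Phi$,
\[
\Phi(y_{v_e})=\Phi(\bar y_A)+\sum_{D\in\mathcal R,\ D\subseteq A}
\mathbf 1_{\{D\text{ visited}\}}\big(\Phi(\bar y_{D^-})-\Phi(\bar y_D)\big).
\]
Apply this identity at both ends of every gap. We call the difference indexed by $D$ a \emph{space selection}, and we say that it \emph{covers} the members $D'$ of $\mathcal R$ with $D\subseteq D'\subseteq A$.

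Treat the times in the same way. If $i$ lies in some member of $\mathcal R$, evaluate $a_i$ successively at the initial times of the members containing $i$, from the largest to the smallest, and finally at the time of $i$. The first value does not depend on $\epsilon$. The difference arising on leaving $D$ depends only on the signs $\epsilon_{D'}$ with $D'\supseteq D$. We call it a \emph{time selection}, and we say that it covers these $D'$.

Multiply out \eqref{walsh}. There are at most $C^n$ products, since closed clusters have bounded size. Each product depends only on the signs of the clusters that it covers. The sum over $\epsilon$ therefore annihilates it unless it covers every member of $\mathcal R$.

\emph{Step 3: the surviving products.} By \eqref{holder}, \eqref{nest} and $h\le1$, a time selection is bounded by
\[
C\tau_D^{1/2}\le C\prod_{D'\in\mathcal R,\ D'\supseteq D}\rho_{D'}.
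\]
Express each space selection by the fundamental theorem of calculus. Fix $\epsilon$ and the interpolation parameters. The gap $e$ now carries $q_e$, or its first or second derivative, evaluated at a point $z_e$. This point is the difference between a convex combination of the $y_i$, $i\in A'$, and a convex combination of the $y_i$, $i\in A$. Each space selection also contributes a factor $\bar y_{D^-}-\bar y_D$.

Given the variables $z_e$ of its inner gaps, a child is determined up to translation. The variable between two children then fixes their relative position. Induction on the nested family shows that $(y_1,\dots,y_{n+1})\mapsto(z_0,\dots,z_n)$ has Jacobian $\pm1$, and that
\[
|\bar y_{D^-}-\bar y_D|\le\operatorname{diam}\{y_i:i\in D\}\le\sum_{e'\text{ inner gap of }D}|z_{e'}|.
\]
After this bound is inserted and expanded, the integral factorizes. Each $|z_{e'}|$ occurs to a power bounded in terms of $n_0$, and only on gaps without insertions. Compared with the bound at the start of the proof, a space selection at the gap $e$ therefore contributes
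\[
C(\tau_D/\tau_e)^{1/2}\le C\prod_{D'\in\mathcal R,\ D\subseteq D'\subseteq A}\rho_{D'}.
\]
Here we used \eqref{nest} and $\tau_A^+\le\tau_e$. Every member of $\mathcal R$ is covered and every $\rho_D$ is less than one, so \eqref{gainb} follows.
\end{proof}

To each vertex $i$ of a diagram we attach an interval $I_i$ with endpoint $t_i$.
\begin{itemize}
\item If $i\in\mathsf W$, then $I_i=\Delta_{i-1}$.
\item If $i\in\mathsf B\cup\mathsf M$, then $I_i=[t_{(i-n_0)\vee0},t_i]$.
\item If $i$ is paired with $i'$, then $I_i$ is the union of the first $\min(|i-i'|,n_0)$ gaps on the way from $t_i$ to $t_{i'}$.
\end{itemize}
Each gap lies in at most $2n_0$ of these intervals. The \emph{profile} of a diagram consists of the sets $\mathsf B,\mathsf M,\mathsf W$ and the intervals $I_i$. For fixed $\mathbf t$ there are at most $C^n$ profiles.

\begin{lemma}\label{power}
For every diagram and every $\lambda>0$,
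\[
\prod_{i=1}^n\Big(\frac{\lambda}{|I_i|}\Big)^\beta\prod_{D\ {\rm closed}}\rho_D
\le\prod_{j=0}^n\Big(1\vee\frac\lambda{\tau_j}\Big)^{\beta_*}.
\]
\end{lemma}

\begin{proof}
It suffices to show that, for every $v>0$,
\begin{equation}\label{count}
\beta\,\#\{i:|I_i|<v\}-\tfrac12\#\{D\text{ closed}:\tau_D<v\le\tau_D^+\}
\le\beta_*\,\#\{j:\tau_j<v\}.
\end{equation}
Indeed, integrating \eqref{count} against $dv/v$ over $(0,\lambda)$ bounds the logarithm of the left side of the assertion by that of the right side.

Group the gaps shorter than $v$ into maximal runs. If $|I_i|<v$, then $I_i$ lies in a run, and we say that $i$ is counted. Consider a run of $r$ gaps. It contains $r+1$ of the points $t_0,\dots,t_{n+1}$. If at most $r$ of them are counted vertices, the run contributes at most $\beta r$ to the left side of \eqref{count}. If $r+1\ge n_0$, it contributes at most $\beta(r+1)\le\beta_*r$.

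Suppose finally that $r+1<n_0$ and that all $r+1$ points are counted vertices. They form a cluster $D$ with $\tau_D<v\le\tau_D^+$. No vertex of $D$ lies in $\mathsf B\cup\mathsf M$, because its interval would contain $n_0$ gaps or reach $t_0$. Likewise, every paired vertex of $D$ has its partner in $D$. Under (H3.2) there are no other vertices. Under (H3.1) we have $|D|=2$. The first vertex is not in $\mathsf W$, since its interval would then lie outside the run, so it is paired with the second. In both cases $D$ is closed, and the run contributes $\beta(r+1)-1/2\le\beta r$.
\end{proof}

The number of diagrams grows factorially with $n$. The next lemma shows that their total weight grows only like $n^{n\delta}$.

\begin{lemma}\label{sum}
Fix $\mathbf t$, a profile and $p\ge2$. Summing over the diagrams with this profile, we have
\[
\sum\|w\|_p\prod_{j=0}^n\sqrt{\mu_j!}\,\tau_j^{-\mu_j/2}
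\prod_{D\ {\rm closed},\ D\notin\mathcal R}\rho_D^{-1}
\le C_p^n\,n^{n\delta}\prod_{i=1}^n|I_i|^{-\beta}.
\]
\end{lemma}

\begin{proof}
Let $S$ be a nonempty set of vertices and let $\psi\ge0$ be a function on $(s,t)$. Use H\"older's inequality on each $I_i$, the arithmetic-geometric mean inequality, and the bounded overlap of the $I_i$. Since $(n/|S|)^{|S|}\le e^n$, we get
\begin{equation}\label{amgm}
\prod_{i\in S}\frac1{|I_i|}\int_{I_i}\psi
\le C^n\big(n^{-\beta}\|\psi\|_{L^{1/\beta}}\big)^{|S|}\prod_{i\in S}|I_i|^{-\beta}.
\end{equation}
We show that each of three groups $S$ of vertices contributes at most $C_p^nn^{\delta|S|}\prod_{i\in S}|I_i|^{-\beta}$.

\emph{The group $\mathsf B\cup\mathsf M$.} By \eqref{pred}, H\"older's inequality and the complex representation of Wick products,
\[
\Big\|{:}\prod_{i\in\mathsf M}\theta_{t_i}{:}\Big\|_p\le\prod_{i\in\mathsf B\cup\mathsf M}\psi(t_i),
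\qquad\psi(r)=C_p\sqrt n\,(r-s)^{H-1}\ge1 .
\]
The function $\psi$ decreases, so $\psi(t_i)$ is at most its mean on $I_i$. Since $\|\psi\|_{L^{1/\beta}}\le C_p\sqrt n$, the required bound follows from \eqref{amgm}.

\emph{The group $\mathsf W$.} Let $\bar k_{ij}$ be the mean of $k(t_i,\cdot)$ on $\Delta_j$. An insertion of $i$ in the gap $j$, together with its factor $\tau_j^{-1/2}$, is at most $C\bar k_{ij}\tau_j^{1/2}$.

A closed cluster outside $\mathcal R$ occurs only under (H3.1). It is then a pair $D=\{j,j+1\}$ whose inner gap has an insertion, necessarily from a vertex $i\ge j+2$. The function $k(t_i,\cdot)$ is convex on $(0,t_i)$, so $\bar k_{ij}\le\max(\bar k_{i,j-1},\bar k_{i,j+1})$. Hence
\[
\rho_D^{-1}\,\bar k_{ij}\tau_j^{1/2}\le\bar k_{i,j-1}\tau_{j-1}^{1/2}+\bar k_{i,j+1}\tau_{j+1}^{1/2}.
\]
Let $z=(z_{-1},\dots,z_n)$ be a standard Gaussian vector. Since $\sqrt{\mu!}\le C^\mu\E|z_j|^\mu$, the sum over all insertions, including the factorials and the factors $\rho_D^{-1}$, is at most
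\[
C^n\,\E\prod_{i\in\mathsf W}(K\chi)(t_i),\qquad
\chi=\sum_{j=0}^{n-1}\big(|z_{j-1}|+|z_j|+|z_{j+1}|\big)\tau_j^{-1/2}\mathbf 1_{\Delta_j}.
\]
Let $r$ lie in the right half of $\Delta_{i-1}$. Then $k(t_i,u)\le2^\alpha k(r,u)$ for $u<r$, and
\[
\int_r^{t_i}k(t_i,u)du\le C\tau_{i-1}^\alpha\le C\int_{t_{i-1}}^rk(r,u)du .
\]
As $\chi$ is constant on $\Delta_{i-1}$, it follows that $(K\chi)(t_i)\le C(K\chi)(r)$. Now apply \eqref{amgm} with $\psi=K\chi$. By \eqref{young}, $\|K\chi\|_{L^{1/\beta}}\le C|z|$, and $\E|z|^{|\mathsf W|}\le(Cn)^{|\mathsf W|/2}$. This gives the required bound.

\emph{The group $S$ of paired vertices.} Let $\zeta_i$ be $|I_i|^{\beta-1}$ times the increment of a scalar fractional Brownian motion over $I_i$. If $i$ and $i'$ are paired, both $I_i$ and $I_{i'}$ lie between $t_i$ and $t_{i'}$. Thus
\[
\phi(t_i-t_{i'})\le|I_i|^{-\beta}|I_{i'}|^{-\beta}\,\E[\zeta_i\zeta_{i'}].
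\]
All covariances of the $\zeta_i$ are nonnegative. By Wick's formula, the sum over the pairings is at most $C^n\prod_{i\in S}|I_i|^{-\beta}\,\E\prod_{i\in S}\zeta_i$. For real numbers $c_i$, the bound \eqref{young} and the bounded overlap give
\[
\Big\|\sum_{i\in S}c_i\zeta_i\Big\|_2\le C\Big(\sum_{i\in S}|c_i|^{1/(1-\beta)}\Big)^{1-\beta}
\le Cn^{\delta}\Big(\sum_{i\in S}c_i^2\Big)^{1/2}.
\]
So the covariance matrix of $\zeta$ has norm at most $Cn^{2\delta}$, and
\[
\E\prod_{i\in S}|\zeta_i|\le|S|^{-|S|/2}\,\E|\zeta|^{|S|}\le(Cn^\delta)^{|S|}.
\]
Multiplying the bounds for the three groups proves the lemma.
\end{proof}

\begin{proposition}\label{series}
For $n\ge1$, $p\ge2$, $l\in\{0,1\}$ and every test function $F$,
\begin{equation}\label{Qn}
\Big\|\sup_x|\nabla^lQ_nF(x)|\Big\|_p\le(C_ph^\delta)^n\,h^{\kappa-l/2}\,\|F\|_{(\kappa)} .
\end{equation}
There is $h_0>0$, independent of $\eta$ and of the smooth pair in $\mathcal C$, such that the solution of \eqref{reg} satisfies
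\begin{equation}\label{expand}
\E^{\F_s}F(X_t)=\sum_{n\ge0}Q_nF(X_s),\qquad 0<t-s\le h_0 .
\end{equation}
\end{proposition}

\begin{proof}
Take $\lambda=h/n$. We have $1\vee(\lambda/\tau)\le(\lambda/\tau)e^{\tau/\lambda}$ and $\sum_j\tau_j/\lambda=n$. Lemmas \ref{gain}--\ref{sum} therefore give
\begin{equation}\label{major}
\sum_{\rm diagrams}\|w\|_p\sup_x|\nabla^l\overline V|
\le C_p^n\|F\|_{(\kappa)}\,n^{n\delta}\lambda^{-n\beta}\,
\tau_0^{-l/2}\tau_n^\kappa\prod_{j=1}^n\tau_j^{-1/2}\prod_{j=0}^n\Big(\frac\lambda{\tau_j}\Big)^{\beta_*}.
\end{equation}
By \eqref{beta} and the choice of $\kappa_0$, the exponent of each $\tau_j$ is greater than $-1$. Dirichlet's integral and Stirling's formula yield
\[
\int\tau_0^{-l/2}\tau_n^\kappa\prod_{j=1}^n\tau_j^{-1/2}\prod_{j=0}^n\Big(\frac\lambda{\tau_j}\Big)^{\beta_*}d\mathbf t
\le C^n\,n^{-n/2}\,h^{n/2+\kappa-l/2}.
\]
Since $n^{n\delta}\lambda^{-n\beta}=n^{n/2}h^{-n\beta}$, the powers of $n$ cancel. So \eqref{Qn} follows from \eqref{sym}.

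The process $Y=X-B$ is an integral curve of the vector field $\mathcal L_r$. Iterating the chain rule for $F(Y_r+B_t)$ and taking conditional expectations, we find that, for $n\ge2$,
\[
\E^{\F_s}F(X_t)-\sum_{j<n}Q_jF(X_s)
=\E^{\F_s}\int_s^t\big(b(r,X_r)+\sigma(r,X_r)\xi^\eta_r\big)\cdot\nabla Q^{r,t}_{n-1}F(X_r)\,dr .
\]
By \eqref{Qn} with $\kappa=1/2$, the right side has $L^1$ norm at most $C(\eta,F)(C_2h^\delta)^{n-1}$. Choose $h_0\le1$ with $C_2h_0^\delta\le1/2$, and let $n\to\infty$.
\end{proof}

We can now construct the closed-loop system.

\begin{theorem}\label{main}
Let $\gamma$ be a constant matrix of rank $d$, and assume (H3.1), (H3.2) or (H3.3). There is a unique continuous map $(b,\sigma)\mapsto\mathbf P^{b,\sigma}$ from $\mathcal C$ to the probability measures on $C([0,T];\R^{d+m})$ such that, for every smooth pair, $\mathbf P^{b,\sigma}$ is the law of $(X,W)$ in \eqref{closed}. It has the following properties.
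\begin{itemize}
\item[(1)] Under $\mathbf P^{b,\sigma}$, the process $W$ is a Brownian motion for the filtration of $(X,W)$. For $H'<H$ and $p<\infty$, uniformly on $\mathcal C$,
\begin{equation}\label{moment}
\|X_t-X_s-\gamma(W_t-W_s)\|_p\le C_{p,H'}|t-s|^{H'}.
\end{equation}
\item[(2)] For each $t>0$, the variable $X_t$ has a density, which is a continuous function of $(b,\sigma)\in\mathcal C$ with values in $L^1(\R^d)$.
\item[(3)] If smooth pairs $(b^\nu,\sigma^\nu)$ converge to $(b,\sigma)$ in $\mathcal C$ and $\eta_\nu\to0$ at any rate, then the laws of $(X^\nu,W)$ in \eqref{reg} converge to $\mathbf P^{b,\sigma}$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: moments.} Consider \eqref{reg} with a smooth pair, and put $Z=X-\gamma W$. Apply Proposition \ref{series} to the coordinate functions, with $\kappa=1/2$. For $h=t-s$ small enough, depending on $p\ge2$,
\[
\|\E^{\F_s}(Z_t-Z_s)\|_p\le C_ph^{1-\beta}.
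\]
We now use the dyadic argument of the stochastic sewing lemma \cite{Le}. Let $S_j$ be the sum of $\E^{\F_u}(Z_v-Z_u)$ over the $2^j$ dyadic subintervals $[u,v]$ of $[s,t]$. For fixed $\eta$, the process $Z$ is Lipschitz in $L^p$. Burkholder's inequality therefore gives $S_j\to Z_t-Z_s$ in $L^p$. The difference $S_{j+1}-S_j$ is a sum of $2^j$ martingale differences, each of norm at most $C_p(2^{-j}h)^{1-\beta}$. Hence $\|S_{j+1}-S_j\|_p\le C_p2^{-j\delta}h^{1-\beta}$. Summing over $j$, and subdividing longer intervals, proves \eqref{moment} for \eqref{reg} with $H'=1-\beta$. In particular, the laws of all these processes $(X,W)$ form a tight family.

\emph{Step 2: convergence of the series.} Take a sequence as in (3), a bounded test function $F$, and $0<t-s\le h_0$. Fix $n$, $x$ and $\varepsilon>0$. The set $\{\min_j\tau_j<\varepsilon\}$ is invariant under reversals. By \eqref{major}, its contribution to $Q_n^\nu F(x)$ tends to zero in $L^2$ as $\varepsilon\to0$, uniformly in $\nu$.

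On the complement we use Lemma \ref{diag}. Each diagram is the integral of the tensor product $\prod_ia^\nu_i(t_i,y_i)$ against a kernel in $L^1(d\mathbf t\,dy;L^2(\Omega))$. These kernels converge in that space as $\eta_\nu\to0$, by dominated convergence. The tensor products are bounded and converge weak-$*$. Thus $Q_n^\nu F(x)$ converges in $L^2$ to a limit that depends only on $(b,\sigma)$. By \eqref{Qn} with $l=0$ and $l=1$, the sums $\sum_nQ_n^\nu F$ converge in $L^2(\Omega;C(\mathcal O))$ for every closed ball $\mathcal O$. Their suprema over $\R^d$ are bounded in $L^2$.

\emph{Step 3: uniqueness of the limit law.} Let $\chi:[s,t]\to\R^m$ be a deterministic step function with $|\chi|\le1$, and put
\[
\mathcal E=\exp\left(\int_s^t\chi\cdot dW-\frac12\int_s^t|\chi|^2dr\right).
\]
By the Cameron--Martin theorem, weighting with $\mathcal E$ replaces the drift on $[s,t]$ by
\[
b^\nu(r,x)+\gamma\chi(r)+\sigma^\nu(r,x)\int_s^rk^{\eta_\nu}(r,u)\chi(u)du .
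\]
These drifts are bounded uniformly in $\chi$ and $\nu$, and they converge weak-$*$. Decrease $h_0$ to allow for the larger bound. Then \eqref{expand} and Step 2 give
\[
\E^{\F_s}[F(X^\nu_t)\mathcal E]=\Psi^\nu(X^\nu_s),
\]
where the $\F_s$-measurable random fields $\Psi^\nu$ converge, as in Step 2, to a field $\Psi$ determined by $(b,\sigma)$.

Suppose that $(X^\nu,W)$ converges in law along a subsequence. The field $\Psi$ is a fixed measurable function of $W$, and the law of $W$ does not vary. By Lusin's theorem, $(X^\nu,W,\Psi)$ converges in law too. Testing against bounded continuous functions of the paths up to time $s$, we obtain under the limit law
\[
\E\big[F(X_t)\mathcal E\mid X_r,W_r,\ r\le s\big]=\Psi(X_s).
\]
The variables $\mathcal E$ span a dense subspace of the $L^2$ space generated by the increments of $W$ on $[s,t]$. So these identities determine the joint conditional law of $X_t$ and those increments. Induction along partitions of mesh at most $h_0$ shows that the limit law depends only on $(b,\sigma)$. We call it $\mathbf P^{b,\sigma}$. This proves (3), and the statements in (1) pass to the limit.

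For a smooth pair, a constant sequence in (3) shows that $\mathbf P^{b,\sigma}$ is the law given by \eqref{closed}. For an arbitrary convergent sequence in $\mathcal C$, approximate each member as in (3) and take a diagonal sequence. This proves continuity. Uniqueness follows from the density of the smooth pairs.

\emph{Step 4: densities.} For a bounded test function $F$ and $\varepsilon\le1$, we have $\|F-P_\varepsilon F\|_{(-\kappa_0)}\le C\varepsilon^{\kappa_0}\|F\|_{L^\infty}$. Apply Proposition \ref{series} with $s=(t-h_0)\vee0$ and $\kappa=-\kappa_0$, and pass to the limit. The law $\pi_t$ of $X_t$ then satisfies
\[
\|\pi_t-\pi_t*G_\varepsilon\|_{\rm TV}\le C(t)\,\varepsilon^{\kappa_0},
\]
uniformly on $\mathcal C$. Hence $\pi_t$ has a density. For fixed $\varepsilon$, Scheff\'e's lemma shows that $\pi_t*G_\varepsilon$ is continuous in $L^1$ as a function of $(b,\sigma)$. Letting $\varepsilon\to0$ proves (2).
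\end{proof}

\section{Existence of optimal Markov controls}
We return to problem \eqref{cost}--\eqref{state}, under the following assumptions.
\begin{enumerate}
\item[(H4.1)] The matrix $\gamma$ is constant and has rank $d$. The set $U$ is a nonempty compact convex subset of a Euclidean space.
\item[(H4.2)] The functions $b$ and $\sigma$ are affine in $u$, with coefficients that are bounded Borel functions of $(t,x)$.
\item[(H4.3)] The functions $f$ and $g$ are Borel and have polynomial growth in $x$, uniformly in $(t,u)$. The function $f$ is continuous and convex in $u$.
\end{enumerate}
Let $\mathcal M$ be the set of Borel maps $u:[0,T]\times\R^d\to U$. For $R\ge0$, put
\[
\mathcal M_R=\big\{u\in\mathcal M:\ \|u(t,\cdot)-u(s,\cdot)\|_{L^\infty}\le R|t-s|^{1/2}\text{ for all }s,t\big\}.
\]
Thus $\mathcal M_0$ is the set of stationary feedbacks. None of these classes restricts the dependence on the state. We define $J(u)$ by \eqref{cost} under the law that Theorem \ref{main} assigns to the pair $b(t,x,u(t,x))$, $\sigma(t,x,u(t,x))$. When this pair is smooth, $J(u)$ is the cost of the usual strong solution.

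\begin{theorem}\label{opt}
Assume (H4.1)--(H4.3), and let the class $\mathcal U$ be given by one of the following cases.
\begin{itemize}
\item[(1)] $d=1$, $H>2/3$, $\sigma$ is $\frac12$-H\"older in $t$ uniformly in $(x,u)$, and $\mathcal U=\mathcal M_R$ for some $R\ge0$.
\item[(2)] As in (1), with any $H>1/2$ and with $\sigma\gamma^\top=0$.
\item[(3)] $d\ge1$, $H>3/4$, and $\mathcal U=\mathcal M$.
\end{itemize}
Then $J$ is bounded on $\mathcal U$, and there is $u^*\in\mathcal U$ such that
\[
J(u^*)=\min_{u\in\mathcal U}J(u)=\inf_{u\in\mathcal U\cap C_b^\infty}J(u).
\]
\end{theorem}

\begin{proof}
In each case the closed-loop coefficients lie in one set $\mathcal C$. So $J$ is well defined, and it is bounded by \eqref{moment}. The set $\mathcal U$ is weak-$*$ compact and metrizable.

Let $u^\nu\to u$ weak-$*$ in $\mathcal U$. By (H4.2), the closed-loop coefficients converge in $\mathcal C$. Let $\pi^\nu_t$ and $\pi_t$ be the corresponding densities of $X_t$. By Theorem \ref{main}, $\pi_t^\nu\to\pi_t$ in $L^1$ for each $t>0$, and all their moments are uniformly bounded. Hence
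\begin{equation}\label{lsc}
J(u^\nu)=\int_0^T\!\!\int f(t,x,u^\nu(t,x))\pi_t(x)\,dx\,dt+\int g(x)\pi_T(x)\,dx+o(1).
\end{equation}
The first integral is a convex and strongly continuous functional of $u^\nu$ on the set of $U$-valued maps in $L^2(\pi_t(x)dx\,dt)$. It is therefore weakly lower semicontinuous. Since $u^\nu\to u$ weakly in that space, $\liminf_\nu J(u^\nu)\ge J(u)$. Applying this to a convergent minimizing sequence gives $u^*$.

Extend $u^*$ constantly in time outside $[0,T]$ and mollify it. The resulting feedbacks lie in $\mathcal U\cap C_b^\infty$ and converge to $u^*$ almost everywhere. By \eqref{lsc} and dominated convergence, their costs tend to $J(u^*)$.
\end{proof}

\section{Sharpness of the thresholds}
We now compute the drift produced by an oscillating feedback. For a trigonometric polynomial $\sigma_0$ and $\ell>0$, let
\[
dX^\ell_t=\sigma_0(t/\ell^2,X^\ell_t/\ell)\circ dW^H_t+\gamma\,dW_t,\qquad X^\ell_0=0 .
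\]

\begin{theorem}\label{sharp}
In each of the following cases there is $v>0$ such that the stated equivalence holds as $\ell\to0$.
\begin{itemize}
\item[(1)] Let $H<3/4$, $d=m=1$ and $\gamma=1$. For a sufficiently large integer $N$, let
\[
\sigma_0(x)=\tfrac13\big(\cos x+\cos Nx+\sin(N+1)x\big).
\]
Then $\E X_T^\ell\sim vT\ell^{6H-4}$.
\item[(2)] Let $d=1$, let $\gamma$ be any unit row vector, and let $\sigma_0(t,x)=(\cos(x-t),0,\dots,0)$. Then $\E X^\ell_T\sim vT\ell^{4H-3}$.
\item[(3)] Let $d=m=2$ and $\gamma=I$. Let $\sigma_0(x)$ have first column $(\cos x_1,\sin x_1)^\top$ and second column zero. Then the second coordinate of $\E X^\ell_T$ is equivalent to $vT\ell^{4H-3}$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: scaling and Taylor expansion.} Put $\varepsilon=\ell^{2\alpha}$ and $\Lambda=(\log\varepsilon)^2$. Since $k$ is homogeneous, $X^\ell_{\ell^2t}/\ell$ has the law of the solution of
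\[
dX_t=\varepsilon\sigma_0(t,X_t)\circ dW^H_t+\gamma\,dW_t,\qquad X_0=0 .
\]
Put $Z=X-\gamma W$, so that $\E X^\ell_T=\ell\,\E Z_{T/\ell^2}$.

Fix a starting time $s$, and let $B_r=\gamma(W_r-W_s)$. By the addition formulas, $X-B$ solves a Young equation with finitely many fixed trigonometric vector fields. Its drivers are $\varepsilon$ times the Young integrals against $W^H$ of trigonometric functions of $(r,B_r)$. Fix $H'\in(1/2,H)$. On an interval of length $\Lambda+1$, the $1/H'$-variation norms of the drivers are $O(\varepsilon\Lambda^C)$ in every $L^p$. On a unit interval they are $O(\varepsilon)$. Both bounds are uniform in $s$.

For a Young equation with $C_b^\infty$ vector fields, the error of the Taylor expansion of order $n$ is bounded by a constant times the $(n+1)$-st power of this variation norm \cite[Chapter 10]{FV}. In particular, the increments of $Z$ over intervals of length at most one are $O(\varepsilon)$ in $L^1$. It is therefore enough to prove that, uniformly in $t_*\ge\Lambda^2$,
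\begin{equation}\label{unit}
\E(Z_{t_*+1}-Z_{t_*})=\varepsilon^{n_*}(v+o(1)).
\end{equation}
Here $n_*=3$ in case (1) and $n_*=2$ otherwise, and in case (3) we take the second coordinate. Indeed, the interval $[0,\Lambda^2]$ contributes $O(\varepsilon\Lambda^2)=o(\ell^{-2}\varepsilon^{n_*})$.

Expand to order three from $s=t_*-\Lambda$. The remainder is $O(\varepsilon^4\Lambda^C)$ in $L^1$. The conditional expectation of the term of order $n$ is $\varepsilon^n$ times the expression in Lemma \ref{diag}, evaluated at $X_s$. In that expression $b=0$, $\sigma=\sigma_0$, $F$ is a coordinate function, $\eta=0$, and $t_n$ ranges over $[t_*,t_*+1]$. To justify this, note that Lemma \ref{diag} uses only the smoothness of the data. As $\eta\to0$, the iterated Young integrals converge in $L^1$, and the diagrams converge by dominated convergence because $V$ is bounded.

\emph{Step 2: Fourier modes.} Suppose that the vertex $i$ carries the Fourier mode $j_i$ of $\sigma_0$, and put $\omega_e=j_{e+1}+\dots+j_n$. A derivative in a gap $e<n$ gives a component of $\ii\omega_e$, and the heat kernels give $\exp(-\frac12\sum_{e<n}|\omega_e|^2\tau_e)$. Only terms with $\omega_1,\dots,\omega_{n-1}\ne0$ occur. If also $\omega_0\ne0$, the term is $O(\Lambda^Ce^{-\Lambda/2})$ in $L^1$, which is smaller than any power of $\varepsilon$.

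If $\omega_0=0$, then $V$ does not depend on $x$. Its contribution to the expectation vanishes unless $\mathsf M=\emptyset$, and it also vanishes if there is an insertion in the gap $0$. So the vertex $1$ must be paired, and the first order contributes nothing. Write $\langle\cdot\rangle$ for the mean over a period in $x$, and $\sigma_0^1$ for the first column of $\sigma_0$. The second order contributes $\varepsilon^2$ times
\[
\int_{t_*}^{t_*+1}\!\!\int_0^{t-s}\phi(\tau)\,
\big\langle\sigma_0^1(t-\tau,\cdot)\cdot\nabla P_\tau\sigma_0^1(t,\cdot)\big\rangle\,d\tau\,dt .
\]
The mean is $\frac12e^{-\tau/2}\sin\tau$ in case (2), and its second coordinate is $\frac12e^{-\tau/2}$ in case (3). Since $\phi(\tau)e^{-\tau/2}$ is positive and strictly decreasing, \eqref{unit} holds with $v>0$ in both cases. In case (1) the mean is zero for every $\tau$.

\emph{Step 3: the third order in case (1).} The vertex $1$ is paired with $2$ or $3$, and the remaining vertex is in $\mathsf W$. The factor $(t/u)^\alpha$ in $k$ is $1+O(1/\Lambda)$. Put $\mathcal K(\tau)=c_H\tau^\alpha/\alpha$, $p=\omega_1=-j_1$ and $q=\omega_2=j_3$. We obtain \eqref{unit} with
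\[
v=-\ii\sum_{j_1+j_2+j_3=0}\hat\sigma_0(j_1)\hat\sigma_0(j_2)\hat\sigma_0(j_3)\,M(-j_1,j_3).
\]
Here $M=M_1+M_2+M_3$ and, with $d\varpi=e^{-(p^2\tau_1+q^2\tau_2)/2}d\tau_1d\tau_2$ on $(0,\infty)^2$,
\begin{align*}
M_1(p,q)&=pq^2\int\phi(\tau_1)\mathcal K(\tau_2)\,d\varpi,\\
M_2(p,q)&=p^2q\int\phi(\tau_1)\big(\mathcal K(\tau_1+\tau_2)-\mathcal K(\tau_2)\big)d\varpi,\\
M_3(p,q)&=p^2q\int\phi(\tau_1+\tau_2)\mathcal K(\tau_1)\,d\varpi .
\end{align*}
The function $M$ is odd, smooth away from the axes, and homogeneous of degree $1-6\alpha$. For $N\ge3$, the only triples of modes with sum zero are the permutations of $\pm(1,N,-N-1)$. Hence $108\,v=\Sigma_1+\Sigma_2+\Sigma_3$, where
\begin{gather*}
\Sigma_1=M(-1,N)+M(-1,-N-1),\qquad \Sigma_2=M(-N,1)+M(N+1,1),\\
\Sigma_3=M(N+1,N)-M(N,N+1).
\end{gather*}

We evaluate these sums as $N\to\infty$. Homogeneity gives $\Sigma_3=O(N^{-6\alpha})$. There are $c_1,c_2>0$ such that
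\[
\int_0^\infty\phi(\tau)e^{-p^2\tau/2}d\tau=c_1|p|^{-4\alpha},\qquad
q^2\int_0^\infty\mathcal K(\tau)e^{-q^2\tau/2}d\tau=c_2|q|^{-2\alpha}.
\]
Thus $M_1(p,q)=c_1c_2\,p|p|^{-4\alpha}|q|^{-2\alpha}$. Since $\mathcal K$ is subadditive and $\phi$ decreases, $M_2(-1,q)$ and $M_3(-1,q)$ are $O(1/|q|)$. Therefore
\[
\Sigma_1=-c_1c_2\big(N^{-2\alpha}+(N+1)^{-2\alpha}\big)+O(N^{-1}).
\]

The two terms $M_1$ in $\Sigma_2$ add up to $c_1c_2(1-4\alpha+o(1))N^{-4\alpha}$. Next, the integral
\[
\int_0^\infty\big(\mathcal K(\tau_1+\tau_2)-\mathcal K(\tau_2)\big)e^{-\tau_2/2}d\tau_2
\]
is at most $c_2\tau_1/2$, and is equivalent to it as $\tau_1\to0$. Also, $p^2\int_0^\infty\tau\phi(\tau)e^{-p^2\tau/2}d\tau=4\alpha c_1|p|^{-4\alpha}$. So $M_2(p,1)\sim2\alpha c_1c_2|p|^{-4\alpha}$ as $|p|\to\infty$. Finally,
\[
0\le c_1-\int_0^\infty\phi(\tau_1+\tau_2)e^{-\tau_2/2}d\tau_2\le\int_0^{\tau_1}\phi(\tau)d\tau=H\tau_1^{2\alpha},
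\]
which gives $M_3(p,1)=c_1c_2|p|^{-2\alpha}+O(|p|^{-6\alpha})$.

The leading parts of the two terms $M_3$ cancel the leading part of $\Sigma_1$. Since $4\alpha<1$, we are left with
\[
108\,v=c_1c_2N^{-4\alpha}(1+o(1)).
\]
This is positive for large $N$.
\end{proof}

The coefficients in Theorem \ref{sharp} are bounded and tend to zero weak-$*$. Continuity and the bound \eqref{moment} would force $\E X_T^\ell\to0$. So the conclusion of Theorem \ref{main} fails for every $H\le2/3$ in the setting of (H3.1), and for every $H\le3/4$ in the setting of (H3.3). When $H\le3/4$, case (2) shows that \eqref{holder} cannot be dropped from (H3.1) or (H3.2). Case (3) shows that (H3.1) cannot then be extended to $d=2$, even for stationary coefficients.

\begin{corollary}
Problem \eqref{example} has the following properties.
\begin{itemize}
\item[(1)] Over $\mathcal M_0$, the minimum is attained if $H>2/3$. If $H<2/3$, the infimum over smooth stationary feedbacks is $-\infty$.
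\item[(2)] Over $\mathcal M$, the minimum is attained if $H>3/4$. If $H<3/4$, the infimum over smooth Markov feedbacks is $-\infty$.
\item[(3)] Over piecewise constant controls that depend on earlier values of $X$, the infimum is $-\infty$ for every $H\in(1/2,1)$.
\item[(4)] If the additive noise is replaced by a Brownian motion independent of $W^H$, the minimum over $\mathcal M_0$ is attained for every $H\in(1/2,1)$.
\end{itemize}
\end{corollary}

\begin{proof}
The existence statements follow from Theorem \ref{opt}. For (4), take $m=2$, $\sigma=(u,0)$ and $\gamma=(0,1)$. Since $J(u)\le T-\E X_T$, the remaining parts of (1) and (2) follow from Theorem \ref{sharp}.

For (3), divide $[0,T]$ into $2n$ intervals of length $h$, grouped in consecutive pairs. Put $u=0$ on the first interval of each pair, so that the increment of $X$ there equals that of $W$. On the second interval, let $u$ be the sign of this increment. Since $k(t,u)\ge c_H(t-u)^{\alpha-1}$, the covariance of this increment with the next increment of $W^H$ is at least $ch^{H+1/2}$. Each pair therefore adds at least $c'h^H$ to $\E X_T$, and $nh^H\to\infty$.
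\end{proof}

\section{Conclusion and discussion}
For systems with nondegenerate additive Brownian noise, Markov feedbacks provide the restricted control space asked for in \cite{HHL}. Under the assumptions of Theorem \ref{opt}, the control may enter the fractional coefficient, the value is finite, and it is attained. No penalty on the variation of the control is needed, and the feedback need not be regular in the state. In dimension one, with a H\"older bound in time, the range of $H$ depends on how the two noises are coupled. It is $H>2/3$ for the underlying Brownian motion and the whole interval $(1/2,1)$ for an independent one.

The results have several limits. The closed-loop system of a measurable feedback is defined through its law, as the common limit of the approximations in Theorem \ref{main}. We do not show that $X$ is adapted to $W$, and we do not define the fractional integral for such a feedback separately. At $H=2/3$ and $H=3/4$, Theorem \ref{sharp} shows that the corresponding form of Theorem \ref{main} fails, but it does not decide whether \eqref{example} has an optimal control. Finally, our expansion relies on $\gamma$ being constant. The case in which the control enters both diffusion coefficients remains open.

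\end{document}
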